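# Multiscale Inference in Deconvolution at Every Sample Size and for Every Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt-Hieber, Munk and Dümbgen approximate a multiscale statistic for deconvolution by a distribution-free one. Their result is asymptotic and concerns shrinking scales, regular densities and moderately ill-posed errors. We prove a finite-sample version in which the approximation error is bounded by a function of the data. It holds for every continuous distribution and on all scales, and the bound vanishes in their principal-symbol setting. The proof rests on an explicit inequality that holds simultaneously for all test functions of bounded variation and retains the sharp constant of Lévy's modulus. The resulting confidence statements are valid for every error law. For supersmooth errors, a case left open in that work, we determine the exact exponent of their optimal size. Under $N(0,\sigma^2)$ errors, the shortest interval on which an increase of a density with polynomial tails can be certified has length $(1+o(1))\,\sigma\log\log n/\sqrt{\log n}$.

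## 1. Introduction

Consider independent and identically distributed observations
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i$ has an unknown density $f$, and the error $\epsilon_i$ is independent of $X_i$ and has a known law. Write $G$ for the distribution function of $Y_i$ and $g$ for its density. We seek intervals that contain, with simultaneous confidence, a point of increase of $f$, a point of convexity, or a similar feature.

Pointwise estimation of $f$ is slow (Fan [7]). Schmidt-Hieber, Munk and Dümbgen [19] showed that qualitative inference is nevertheless feasible. Their main result (Theorems 1–3; we use the numbering of the arXiv version) says that a multiscale statistic differs by $o_P(1)$ from a known functional of Brownian motion. It has four restrictions.

* It gives no guarantee at a given sample size.
* The density $g$ must be bounded below on the region of interest, $\sqrt g$ must satisfy a Lipschitz condition, and a pilot estimator of $g$ is needed.
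* The scales must satisfy $n^{-1}\log^3n\ll h\ll1$, and $h\ll\log^{-3}n$ in deconvolution.
* The characteristic function of the error must decay polynomially. The severely ill-posed case, which includes Gaussian errors, is posed there as an open problem.

The confidence statements of the present paper are valid without any of these restrictions. Regularity conditions enter only when we evaluate their size.

### 1.1. Example: Certifying an increase

Let $\phi$ be a smooth probability density supported in $[0,1]$. For Laplace errors with scale $\theta$, the function $\psi_{t,h}=(\phi'''-\theta^{-2}h^2\phi')((\cdot-t)/h)$ satisfies
$$\int\psi_{t,h}\,dG=\theta^{-2}h^3\int\phi\Big(\frac{x-t}h\Big)f'(x)\,dx .$$
A positive lower confidence bound for the left side certifies an increase somewhere in $[t,t+h]$. This is the introductory example of [19]. Theorem 2 gives bounds of the form used there, plus a correction computed from the data. The corrected bounds are valid for every $n$ and $f$, and the correction is asymptotically negligible in the regime of [19].

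For $N(0,\sigma^2)$ errors no bounded function can take the place of $\psi_{t,h}$. The reason is that $x\mapsto\mathbb Ev(x+\epsilon)$ is analytic for bounded $v$, so it cannot be a nonzero function of compact support. We instead enclose the derivative of the kernel between two functions of this form and use $f\ge0$. On an interval of fixed length $h\le1$, a weighted average of $f'$ is then determined up to $\exp\{-(1+o(1))h\sqrt{\log n}/(2\sigma)\}$. This is smaller than every power of $1/\log n$, and it requires no bound on any derivative of $f$.

### 1.2. Spacings and multiscale analysis

The integral $\int\psi\,dG$ is a weighted sum of the spacings $G(Y_{(i)})-G(Y_{(i-1)})$, whose joint law is known. The weights depend on $G$ and on the data. We therefore control all weight vectors at once, at a cost measured by their total variation. The key step is an exponential moment bound for a penalized likelihood ratio (Lemma B.1).

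The resulting inequality applies to test functions chosen after the data are seen. In particular it applies to the difference between a kernel and its rank-based counterpart, and this yields the finite-sample approximation theorem.

### 1.3. Comparison with related work

The additive calibration of scales is due to Dümbgen and Spokoiny [4]. For direct observations, finite-sample statements based on order statistics were obtained by Dümbgen and Walther [5] for monotonicity, and by Li et al. [13] for interval probabilities. We take the use of spacings from [5]. As noted in [19], the deterministic coupling of [5] does not extend to deconvolution.

Eckle, Bissantz and Dette [6] extend [19] to several dimensions, with restrictions of the same four kinds. Proksch, Werner and Munk [18] treat inverse regression. They observe that the calibration of [19] has a degenerate limit, and they use larger weights to obtain a Gumbel law. Theorem 2 admits weights of that size. Köhne and Mies [12] remove the lower bound on the scale in regression, asymptotically and with a multiplicative calibration. Portier [17] gives finite-sample bounds for a fixed VC-subgraph class. Under measurement error, Meister [16] tests monotonicity on one fixed interval, and Benjrada, Durot and Lando [1] test concavity of the distribution function for ordinary smooth errors.

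Functional laws of the logarithm show that uniformity over kernels costs nothing to first order (Deheuvels and Mason [3], Mason [15]). The second-order exponent in Theorem 4 corresponds to the clustering rate in Strassen's law (Grill [8], Talagrand [21], Berthet [2]). Our contribution here is an observable, non-asymptotic bound for all distributions, locations, scales and kernels together.

Several tools come from elsewhere. Lemma B.1 bounds a penalized Shtarkov integral [20], using the dynamic programme for the fused lasso (Johnson [10]). Projecting a confidence set for $G$ onto functionals of $f$ is familiar in empirical Bayes analysis (Ignatiadis and Wager [9]). In the supersmooth case we use the Kaiser window [11], band-limited majorants in the spirit of Beurling and Selberg (see Vaaler [22]), and a high-pass function of the type studied by Logan [14].

Section 2 contains the general results, and Section 3 applies them to shape constraints. Section 4 studies the size of the confidence statements, and Section 5 discusses limitations. Proofs are in the appendices.

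*Notation.* Put $N=n+1$ and $\langle u\rangle=(1+u^2)^{1/2}$. The Fourier transform is $\mathcal F\psi(\xi)=\int e^{-i\xi x}\psi(x)\,dx$, its support is called the spectrum, and $\varphi_\epsilon(\xi)=\mathbb Ee^{i\xi\epsilon}$. The set of real functions of bounded variation on $\mathbb R$ is $\mathcal V$. We set $\psi(\pm\infty)=0$ for $\psi\in\mathcal V$ and compute variations on $[-\infty,\infty]$, so that $2\|\psi\|_\infty\le\operatorname{TV}(\psi)$. The symbol $\lesssim$ means inequality up to a constant factor.

## 2. A general multiscale statistic

In this section $G$ is any distribution function on $\mathbb R$. Write $Y_i=G^{-1}(U_i)$ with independent uniform variables $U_i$, and let
$$D_i=U_{(i)}-U_{(i-1)},\qquad i=1,\dots,N.$$
Here $U_{(0)}=0$ and $U_{(N)}=1$, and we put $Y_{(0)}=-\infty$ and $Y_{(N)}=\infty$. For $\psi\in\mathcal V$ define
$$\mu_n(\psi)=\frac1N\sum_{i=1}^n\psi(Y_i),\qquad \hat\sigma(\psi)=\mu_n(\psi^2)^{1/2},\qquad Z(\psi)=\sqrt N\Big(\mu_n(\psi)-\int\psi\,dG\Big).$$

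Let $\tau_i(\psi)$ be the variation of $\psi$ on $[Y_{(i-1)},Y_{(i)}]$. Call an integer triple $(\ell,a,s)$ *admissible* if $\ell\ge0$, $1\le a\le2^\ell$ and $1\le s\le N2^{-\ell}$. The weighted variation
$$\operatorname{TV}_{\ell,a}(\psi)=\sum_{i=1}^N\big(1+|2^\ell i/N-a|\big)^{3/4}\tau_i(\psi)$$
measures how well $\psi$ is localized near the $a$-th of $2^\ell$ blocks of ranks. For $\kappa\ge0$ put $y=\kappa+\ell\log2+2\log(\ell+2)+2s$ and
$$d_\kappa(\psi)=\min_{(\ell,a,s)\text{ admissible}}\Big\{\hat\sigma(\psi)\sqrt{2y}+\frac{7\operatorname{TV}_{\ell,a}(\psi)}{\sqrt{2^\ell s}}+\frac{2y\|\psi\|_\infty}{\sqrt N}\Big\}.\tag{2}$$
This quantity depends only on $\kappa$, $\psi$ and the data. The triple $(0,1,1)$ gives the crude bound
$$d_\kappa(\psi)\lesssim(1+\kappa)\operatorname{TV}(\psi).\tag{3}$$

**Theorem 1.** *For every $n\ge1$ there is a function $S_n$ of $(D_1,\dots,D_N)$, not depending on $G$, with $\mathbb P(S_n>\kappa)\le e^{-\kappa}$ for all $\kappa\ge0$. For every $G$, on the event $\{S_n\le\kappa\}$,*
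$$|Z(\psi)|\le d_\kappa(\psi)\qquad\text{for all }\psi\in\mathcal V.$$

We turn to the multiscale statistic of a given family $(\psi_{t,h})\subset\mathcal V$. Attach to $(t,h)$ the counts
$$j=j(t)=\#\{i:Y_i\le t\},\qquad k=j(t+h)-j(t).$$
Let $B_n$ be any nonempty deterministic set of pairs $(j,k)$ of positive integers with $j+k\le n$. Let $\hat B_n$ be the set of all $(t,h)$ whose counts lie in $B_n$. Fix a function $\psi^0$ with $0<\|\psi^0\|_2<\infty$, weights $w_k>0$ and offsets $c_k$. With $V_k=\sqrt{k/N}\,\|\psi^0\|_2$, define
$$T_n=\sup_{(t,h)\in\hat B_n}w_k\Big(\frac{|Z(\psi_{t,h})|}{V_k}-c_k\Big),$$
$$T_n^0=\max_{(j,k)\in B_n}w_k\Bigg(\frac{\big|\sum_{i=1}^n\psi^0\big(\frac{i-j}k\big)(1-ND_i)\big|}{\sqrt k\,\|\psi^0\|_2}-c_k\Bigg).$$

The law of $T_n^0$ does not depend on $G$. Denote its $(1-\alpha)$-quantile by $q_\alpha$. The calibration of [19] is $c_k=\sqrt{2\log(\nu N/k)}$ and $w_k=c_k/(2\log\log(\nu N/k))$ with $\nu>e$. For this choice $T_n$ is their statistic, with scales measured by empirical mass and $k/(Nh)$ in place of the pilot estimator.

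Let $\psi^0_{j,k}$ be the step function equal to $\psi^0((i-j)/k)$ on $(Y_{(i-1)},Y_{(i)}]$ for $i\le n$, and to zero beyond $Y_{(n)}$. Our bound on the approximation error is the observable quantity
$$\hat r_n(\kappa)=\sup_{(t,h)\in\hat B_n}\frac{w_k}{V_k}\,d_\kappa(\psi_{t,h}-\psi^0_{j,k}).$$
The following conditions are needed only to show that it is small.

**Assumption 1.** There are constants $c,C>0$ such that:

(i) $G$ has a bounded density $g$. On $[0,1]$, $g$ is positive and has modulus of continuity $\omega(\delta)=o(1/\log(1/\delta))$.

(ii) For $(j,k)\in B_n$, the ratio $j/N$ lies in a fixed compact subset of $(G(0),G(1))$, $l_n\le k/N\le u_n$, and $w_k\le C\sqrt{\log(eN/k)}$. Here $u_n\to0$ and $nl_n/\log^3n\to\infty$.

(iii) For $(t,h)\in[0,1]\times(0,1]$, the functions $\tilde\psi_{t,h}=\psi_{t,h}(t+h\,\cdot)$ and $\psi^0$ are Lipschitz, tend to zero at infinity, and have derivatives bounded by $C\langle u\rangle^{-2}$. Moreover $\|\tilde\psi_{t,h}-\psi^0\|_2\le Ch^c$.

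**Theorem 2.** *(a) For every $n$, every continuous $G$ and every $\kappa\ge0$, with probability at least $1-e^{-\kappa}$,*
$$|T_n-T_n^0|\le\hat r_n(\kappa).$$
*With probability at least $1-\alpha-e^{-\kappa}$, for all $(t,h)\in\hat B_n$,*
$$|Z(\psi_{t,h})|\le V_k\Big(c_k+\frac{q_\alpha}{w_k}\Big)+d_\kappa(\psi_{t,h}-\psi^0_{j,k}).\tag{4}$$

*(b) Under Assumption 1, $\hat r_n(\kappa_n)\to0$ in probability whenever $0\le\kappa_n\le\log(1/u_n)$.*

Taking $\kappa_n=\log(1/u_n)$ gives $T_n-T_n^0=o_P(1)$, which is the type of conclusion reached in [19]. Under Assumption 1, finite-sample validity therefore costs only $o_P(1)$ in the critical value. When the assumption fails, (4) remains valid.

## 3. Confidence statements for shape constraints

### 3.1. Confidence rectangles

Return to model (1). Let $P$ be a linear operator describing the feature of interest, such as $P=D^m$, the $m$-th derivative. A *probe* on a compact interval $I$ consists of a probability density $\phi$ supported in $I$ and a bounded measurable function $\eta$ such that
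$$\int\phi\,Pf=\int\eta f .$$
For $P=D^m$, smooth $\phi$ and $f\in C^m(I)$, one takes $\eta=(-1)^m\phi^{(m)}$. A *bracket* for $\eta$ is a pair $v_-,v_+\in\mathcal V$ with
$$\mathbb Ev_-(x+\epsilon)\le\eta(x)\le\mathbb Ev_+(x+\epsilon)\qquad\text{for all }x\in\mathbb R.$$
Given $\alpha\in(0,1)$, put $\kappa=\log(1/\alpha)$ and
$$b_\pm=\mu_n(v_\pm)\pm d_\kappa(v_\pm)/\sqrt N .\tag{5}$$

**Theorem 3.** *(a) For every $n$, every $f$ and every error law, with probability at least $1-\alpha$,*
$$b_-\le\int\eta f\le b_+$$
*simultaneously for all operators, intervals, probes and brackets. On this event the graph of $Pf$ meets $I\times[b_-,b_+]$ whenever $Pf$ is continuous on $I$.*

*(b) Suppose that $\varphi_\epsilon$ does not vanish identically on any open interval, and that $\eta$ is continuous and tends to zero at infinity. Then for every $\delta>0$ there is a bracket with $b_+-b_-\le\delta+O(n^{-1/2})$.*

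If $b_->0$, then $Pf$ is positive somewhere in $I$. Intervals with alternating signs bound the number of roots of $Pf$ from below.

The operator may be selected from the data, and this gives access to some nonlinear constraints. For example, a positive differentiable $f$ fails to be log-concave exactly when, for some $\theta\in\mathbb R$, the function $f'-\theta f$ is negative at one point and positive at a later one. Theorem 3 covers all $\theta$ at once.

### 3.2. The moderately ill-posed case

In [19], $P$ is a pseudo-differential operator of order $m$, possibly with a fractional part, and $|\varphi_\epsilon(\xi)|\asymp\langle\xi\rangle^{-r}$. Functions $v_{t,h}$ are constructed there with
$$\int\operatorname{Re}v_{t,h}\,dG=\int\phi\big((x-t)/h\big)Pf(x)\,dx,$$
so we may take $v_-=v_+=h^{-1}\operatorname{Re}v_{t,h}$. We use two facts from [19], for comparison only.

* Under the assumptions of their Theorem 2, the function $u\mapsto h^{m+r}v_{t,h}(t+hu)$ and its derivative are $O(\langle u\rangle^{-2})$, uniformly in $(t,h)\in[0,1]\times(0,1]$. Its $L^2$ norm is bounded away from zero for small $h$ (their Lemmas B.2 and B.3).
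* Under the assumptions of their Theorem 3, this function, divided by a known factor depending on $t$, converges in $L^2$ to a fixed fractional derivative of $\phi$. The rate is a positive power of $h$ (see the proof of that theorem).

Hence Assumption 1(iii) holds for the normalized test functions of their Theorem 3. In that setting, Theorem 2(b) also relaxes $u_n=o(\log^{-3}n)$ to $u_n\to0$, and the Lipschitz condition to a logarithmic modulus.

## 4. Choice of kernel and size of the rectangles

### 4.1. On the calibration

Let $\Psi_C$ be the set of right-continuous $\psi\in\mathcal V$ that tend to zero at infinity and satisfy $\int\langle u\rangle^{3/4}|d\psi|(u)\le C$. In this subsection $\psi_{t,h}=\psi((\cdot-t)/h)$ and $L=\log(e/h)$.

**Theorem 4.** *(a) Let $g$ be bounded, and fix $\kappa$ and $C$. There is a constant $C'$ such that, with probability tending to one, for all $t\in\mathbb R$, $h\in[n^{-1}\log n,1]$ and $\psi\in\Psi_C$,*
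$$d_\kappa(\psi_{t,h})\le\hat\sigma(\psi_{t,h})\sqrt{2L}+C'\sqrt h\Big(L^{-1/6}+\frac L{\sqrt{nh}}\Big).\tag{6}$$
*If $g$ is also continuous, $u_n\to0$ and $nl_n/\log n\to\infty$, then uniformly in $t\in[0,1]$, $h\in[l_n,u_n]$ and $\psi\in\Psi_C$,*
$$d_\kappa(\psi_{t,h})\le\big(\sqrt{g(t)}\,\|\psi\|_2+o_P(1)\big)\sqrt{2hL}.\tag{7}$$

*(b) Let $G$ be uniform on $[0,1]$, and let $h=1/q$ for an integer $q$. Then*
$$\lim_{q\to\infty}\liminf_{n\to\infty}\mathbb P\Big(Z(\psi_{t,h})>\hat\sigma(\psi_{t,h})\sqrt{2L}+\tfrac15\sqrt h\,L^{-1/6}\text{ for some }t\text{ and some }\psi\in\Psi_8\Big)=1.$$

By (b), neither the leading constant nor the exponent $1/6$ in (6) can be improved by any bound that holds for all kernels.

By (7) and Section 3.2, under the assumptions of Theorem 2 of [19],
$$d_\kappa(\operatorname{Re}v_{t,h})\le(1+o_P(1))\sqrt{g(t)}\,\|v_{t,h}\|_2\sqrt{2\log(1/h)} .$$
The right side is the leading term of the asymptotic bound in [19]. So the rectangles (5) are no taller than theirs to first order, and the estimate extends down to $h\gg n^{-1}\log n$.

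### 4.2. The severely ill-posed case

**Assumption 2.** The function $\varphi_\epsilon$ has no zeros and is infinitely differentiable outside a bounded set. For some $\gamma,\beta>0$ and every $j\ge1$, as $|\xi|\to\infty$,
$$|\varphi_\epsilon(\xi)|=e^{-(\gamma+o(1))|\xi|^\beta},\qquad|D^j\varphi_\epsilon(\xi)|\le e^{-(\gamma+o(1))|\xi|^\beta}.$$

Every nondegenerate stable law satisfies this assumption. Let $P=D^m$ with an integer $m\ge0$, and put
$$K_n=\Big(\frac{\log n}{2\gamma}\Big)^{1/\beta}.$$

**Theorem 5.** *Suppose Assumption 2 holds, and fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$.*

*(a) There are $c,C>0$ such that the following holds for large $n$. Every interval of length $h\le1$ with $16\le K_nh\le c\log n$ carries a probe and a bracket, depending neither on $f$ nor on the data, with this property: for every bounded density $f$, with probability at least $1-1/n$, simultaneously for all these intervals,*
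$$\Big|b_\pm-\int\eta f\Big|\le C(1+\|f\|_\infty)\,h^{-m}e^{-(1/2-\delta)K_nh}.\tag{8}$$

*(b) Let $f$ be a density with $f\gtrsim\langle\cdot\rangle^{-2p}$ for some integer $p\ge1$, and let $I_n\subset[0,1]$ be intervals of length $h_n>0$. There are $c>0$ and densities $f_n^\pm$, with $|f_n^\pm-f|\le f/2$ and $f_n^\pm-f\in C^m(\mathbb R)$, such that*
$$\pm D^m(f_n^\pm-f)\ge cK_n^me^{-(1/2+\delta)K_nh_n}\quad\text{on }I_n,\tag{9}$$
*and the total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $f_n^\pm$ and under $f$ tends to zero.*

Suppose in (b) that $D^mf$ is constant on $[0,1]$. Take any rectangle over $I_n$ that meets the graph of the $m$-th derivative with probability at least $1-\alpha$ under both $f_n^+$ and $f_n^-$. Under $f$, its height is at least twice the right side of (9), with probability at least $1-2\alpha-o(1)$. Hence for $1\ll K_nh\ll\log n$ the optimal height is
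$$h^{-m}\exp\{-(\tfrac12+o(1))K_nh\}.$$
The rectangles (5) attain it on all intervals at once, and it cannot be improved even on a single interval chosen in advance.

**Corollary 1.** *Suppose Assumption 2 holds and $m\ge1$. Let $f$ be a bounded density whose $m$-th derivative is continuous and positive on $[0,1]$. Fix $\delta\in(0,1)$ and put*
$$h_n^*=\frac{2m\log K_n}{K_n}.$$

*(i) For suitable probes and brackets, not depending on $f$, the probability tends to one that $b_->0$ for all subintervals of $[0,1]$ of length $(1+\delta)h_n^*$.*

*(ii) Suppose also that $f\gtrsim\langle\cdot\rangle^{-2p}$ for some $p$, and let $I_n\subset[0,1]$ have length at most $(1-\delta)h_n^*$. Then every sequence of level $\alpha$ tests of the hypothesis that the $m$-th derivative is nonpositive on $I_n$ has asymptotic power at most $\alpha$ at $f$.*

*Proof.* Apply Theorem 5 with a small $\delta'$ in place of $\delta$. In (i), the right side of (8) is $O(K_n^{m-m(1-2\delta')(1+\delta)})=o(1)$, while $\int\eta f\ge\min_{[0,1]}D^mf>0$. In (ii), the right side of (9) is at least $cK_n^{m-m(1+2\delta')(1-\delta)}$, which tends to infinity. So $f_n^-$ eventually satisfies the hypothesis. ∎

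For $N(0,\sigma^2)$ errors, $K_n=\sqrt{\log n}/\sigma$ and $h_n^*\sim m\sigma\log\log n/\sqrt{\log n}$.

## 5. Outlook and discussion

A single event for the uniform spacings yields confidence statements for all kernels, operators and error laws. Several points remain open.

The numerical constants in (2) have not been optimized, and we expect the bounds to be conservative in moderate samples. Theorem 2(b) needs a limiting profile $\psi^0$ and an index set described by ranks, and we do not claim that $\hat r_n$ vanishes as fast as the unobservable error in [19]. Without a limiting profile we have the first-order comparison (7).

The lower bound in Theorem 5 concerns procedures that are valid without prior bounds on derivatives, and it uses polynomial tails of $f$. We have not determined the resolution limit at densities with very light tails. Finally, the proof of Theorem 1 uses the order of the real line, so a multivariate version would need a different argument.

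## Appendix A. Proofs of the main theorems

Put $\chi(u)=-u-\log(1-u)=\sum_{j\ge2}u^j/j$. For $|u|<1$,
$$\chi(u)\le\chi(|u|)\le\frac{u^2}{2(1-|u|)}.\tag{10}$$
Let $z$ be the positive root of $z\tanh z=1$, so that $z<1.2$. Define $Q(x,E)=(1-e^{-x})E-x$. For a vector $\rho$ of positive weights and $E\in(0,\infty)^N$, let
$$H_\rho(E)=\sup_{x\in\mathbb R^N}\Big\{\sum_{i=1}^NQ(x_i,E_i)-J_\rho(x)\Big\},\qquad J_\rho(x)=\sum_{i=0}^N(\rho_i\wedge\rho_{i+1})|x_{i+1}-x_i|,$$
where $x_0=x_{N+1}=0$ and $\rho_0=\rho_{N+1}=\infty$.

**Proof of Theorem 1.** *Step 1: the statistic.* For an admissible triple put $k=N2^{-\ell}$ and
$$\rho_i=2z\sqrt{k/s}\,(1+|i/k-a|)^{3/4}.$$
These weights first decrease and then increase, and $z/\rho_i\le1/2$. By (10) and comparison with an integral,
$$\sum_i\chi(z/\rho_i)\le\frac s{4k}\sum_i(1+|i/k-a|)^{-3/2}\le\frac s{4k}(1+4k)\le s+\frac14 .$$
Define
$$S_n=\max_{(\ell,a,s)}\big\{H_\rho(ND_1,\dots,ND_N)-\ell\log2-2\log(\ell+2)-2s\big\}.$$
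Lemma B.1 gives
$$\mathbb Ee^{S_n}\le\sum_{\ell\ge0}(\ell+2)^{-2}\sum_{s\ge1}e^{1/4-s}<1,$$
and Markov's inequality gives the tail bound. From now on assume $S_n\le\kappa$ and fix a triple. Then $H_\rho(ND)\le y$.

*Step 2: linear forms.* Let $v\in\mathbb R^N$ with $\max|v_i|\le M$, and let $0<\lambda<1/M$. For $x_i=-\log(1-\lambda v_i)$ we have
$$Q(x_i,ND_i)=\lambda v_i(ND_i-1)-\chi(\lambda v_i),\qquad J_\rho(x)\le\frac{\lambda J_\rho(v)}{1-\lambda M}.$$
Put $\theta=\lambda/(1-\lambda M)$, which ranges over $(0,\infty)$. Then $H_\rho(ND)\le y$ and (10) give
$$\sum_iv_i(ND_i-1)\le\frac y\theta+yM+\frac\theta2\sum_iv_i^2+(1+\theta M)J_\rho(v).$$
Minimizing over $\theta$, and repeating the argument for $-v$, we obtain
$$\Big|\sum_iv_i(ND_i-1)\Big|\le\sqrt{2y\Big(\sum_iv_i^2+2MJ_\rho(v)\Big)}+J_\rho(v)+yM.\tag{11}$$

*Step 3: functions.* Let $\psi\in\mathcal V$ and $M=\|\psi\|_\infty>0$. For $u\in(0,1)$ put $v_i=\psi(G^{-1}(U_{(i-1)}+uD_i))$. The argument of $\psi$ lies in $[Y_{(i-1)},Y_{(i)}]$, so
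$$|v_i-\psi(Y_{(i-1)})|+|\psi(Y_{(i)})-v_i|\le\tau_i(\psi).$$
Consequently
$$\Big|\sum_iv_i-N\mu_n(\psi)\Big|\le\operatorname{TV}(\psi),\qquad\sum_iv_i^2\le N\hat\sigma^2(\psi)+2M\operatorname{TV}(\psi),\qquad J_\rho(v)\le\sum_i\rho_i\tau_i(\psi).$$
Since $s\le k$, we have $J_\rho(v)+\operatorname{TV}(\psi)\le A:=\frac72\sqrt{k/s}\operatorname{TV}_{\ell,a}(\psi)$. By (11) and $\sqrt{4yMA}\le A+yM$,
$$\Big|N\sum_iv_iD_i-N\mu_n(\psi)\Big|\le\sqrt{2y\big(N\hat\sigma^2(\psi)+2MA\big)}+A+yM\le\hat\sigma(\psi)\sqrt{2yN}+2A+2yM.$$
The right side does not depend on $u$, and $\int_0^1\sum_iv_iD_i\,du=\int\psi\,dG$. Integrate over $u$, divide by $\sqrt N$, and minimize over the triple. ∎

**Proof of Theorem 2.** (a) Since $G$ is continuous, almost surely there are no ties and $G(Y_{(i)})=U_{(i)}$. Hence every pair in $B_n$ is the pair of counts of some $(t,h)$, and
$$Z(\psi^0_{j,k})=N^{-1/2}\sum_{i=1}^n\psi^0\big((i-j)/k\big)(1-ND_i).$$
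On $\{S_n\le\kappa\}$, Theorem 1 gives $|Z(\psi_{t,h})-Z(\psi^0_{j,k})|\le d_\kappa(\psi_{t,h}-\psi^0_{j,k})$ for all $(t,h)\in\hat B_n$. Taking suprema proves the first claim. Intersecting with $\{T_n^0\le q_\alpha\}$ proves (4).

(b) Work on the event $\Omega_n$ of Lemma B.2, with $n$ large. All estimates are uniform over $\hat B_n$.

By (13), $G(t)=j/N+o(1)$ and $N(G(t+h)-G(t))=k(1+o(1))$. So $[t,t+h]$ lies in a fixed compact subset of $(0,1)$, and $h\asymp k/N$. Put $L=\log(e/h)$ and $\delta=\sqrt{(\log n)/k}+\omega(\sqrt h)$. Assumption 1 gives $\delta L\to0$.

For $|u|\le h^{-1/2}$, (13) gives $j(t+hu)-j=Nhg(t)\{u+O(\delta\langle u\rangle)\}$. Dividing by the case $u=1$, we obtain
$$\frac{j(t+hu)-j}k=u+O(\delta\langle u\rangle),\qquad|u|\le h^{-1/2}.\tag{12}$$

Let $\xi_i=(Y_{(i)}-t)/h$, $\zeta_i=(i-j)/k$ and $\tilde\psi=\tilde\psi_{t,h}$. Boundedness of $g$ and (13) give $\langle\zeta_i\rangle\lesssim\langle\xi_i\rangle$ for all $i\le n$. Both $\tilde\psi(u)$ and $\psi^0(u)$ are $O(\langle u\rangle^{-1})$. We have three estimates.

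* If $|\xi_i|\le h^{-1/2}$, then (12) and the derivative bound give $|\tilde\psi(\xi_i)-\tilde\psi(\zeta_i)|\lesssim\delta\langle\zeta_i\rangle^{-1}$.
* If $|\xi_i|>h^{-1/2}$, then $|\zeta_i|\gtrsim h^{-1/2}$ by (12) and monotonicity. So $|\tilde\psi(\xi_i)-\tilde\psi(\zeta_i)|\lesssim\langle\zeta_i\rangle^{-1}\lesssim h^{1/8}\langle\zeta_i\rangle^{-3/4}$.
* The Lipschitz property gives $\|\tilde\psi-\psi^0\|_\infty^3\lesssim\|\tilde\psi-\psi^0\|_2^2$. So $|\tilde\psi(\zeta_i)-\psi^0(\zeta_i)|\lesssim\min(h^{2c/3},\langle\zeta_i\rangle^{-1})\le h^{c/6}\langle\zeta_i\rangle^{-3/4}$.

Put $\bar\delta=\delta+h^{1/8}+h^{c/6}$. Since $\sum_i\langle\zeta_i\rangle^{-3/2}\lesssim k$, these estimates give
$$\hat\sigma(\psi_{t,h}-\psi^0_{j,k})\lesssim\bar\delta\sqrt h,\qquad\text{where }\bar\delta L\to0 .$$

Choose $(\ell,a)$ as in Lemma B.2, so that $\operatorname{TV}_{\ell,a}(\psi_{t,h})\lesssim1$. The $i$-th weight in $\operatorname{TV}_{\ell,a}$ is $O(\langle\zeta_i\rangle^{3/4})$. The variation $\tau_i(\psi^0_{j,k})$ is $O(k^{-1}\langle\zeta_i\rangle^{-2})$ for $1<i<N$, and $O(\langle\zeta_i\rangle^{-1})$ for $i\in\{1,N\}$. Hence also $\operatorname{TV}_{\ell,a}(\psi^0_{j,k})\lesssim1$.

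Fix $M\ge1$ and take $s=\lceil ML\rceil$, which is admissible for large $n$. As $\kappa_n\le\log(N/k)\lesssim L$, we have $y\lesssim ML$. Also $w_k/V_k\lesssim\sqrt{L/h}$. Now (2) gives
$$\frac{w_k}{V_k}\,d_{\kappa_n}(\psi_{t,h}-\psi^0_{j,k})\lesssim\sqrt M\,\bar\delta L+\frac1{\sqrt M}+\frac{ML^{3/2}}{\sqrt k},$$
with a constant independent of $M$. The first and third terms tend to zero. Let $M\to\infty$. ∎

**Proof of Theorem 3.** (a) Since $f\ge0$, every bracket satisfies $\int v_-\,dG\le\int\eta f\le\int v_+\,dG$. Apply Theorem 1 to $v_\pm$. If $Pf$ is continuous on $I$, it attains its weighted average $\int\phi\,Pf$ at a point of $I$.

(b) The functions $\mathbb Ev(\cdot+\epsilon)$, with $v$ smooth and compactly supported, form a subspace of $C_0(\mathbb R)$. Let $\mu$ be a finite signed measure that annihilates this subspace. The convolution of $\mu$ with the error law is then zero. So $\mathcal F\mu$ vanishes on a dense set, and $\mu=0$. By the Hahn–Banach theorem there is such a $v$ with $\|\mathbb Ev(\cdot+\epsilon)-\eta\|_\infty\le\delta/2$. Take $v_\pm=v\pm\delta/2$ and use (3). ∎

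**Proof of Theorem 4.** (a) Work on $\Omega_n$ and choose $(\ell,a)$ as in Lemma B.2. Every $\psi\in\Psi_C$ satisfies $\psi^2(u)\le C^2\langle u\rangle^{-3/2}$. Hence the lemma gives $\hat\sigma^2(\psi_{t,h})\lesssim h$ and $\operatorname{TV}_{\ell,a}(\psi_{t,h})\lesssim1$.

Take $s=\lceil L^{1/3}\rceil$. This is admissible for large $n$, because $N2^{-\ell}\ge\log n$. Then $y\le L+O(L^{1/3})$, so $\sqrt{2y}\le\sqrt{2L}+O(L^{-1/6})$. Substituting in (2) proves (6).

Under the additional assumptions, the integrable bound on $\psi^2$ shows that $\int\psi^2(u)\{g(t+hu)-g(t)\}\,du\to0$ uniformly. Lemma B.2 then gives $\hat\sigma^2(\psi_{t,h})=h\{g(t)\|\psi\|_2^2+o(1)\}$, and (7) follows from (6).

(b) Put $M=\lceil(2L)^{1/3}\rceil$ and split $[0,1)$ into $M$ equal cells. Let $e_r$ be the right-continuous function equal to $1$ on the left half of the $r$-th cell, to $-1$ on its right half, and to $0$ elsewhere. For every choice of signs,
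$$\psi=\mathbb 1_{[0,1)}+M^{-1}\sum_{r=1}^M\pm e_r$$
has total variation at most $6$, belongs to $\Psi_8$, and satisfies $\|\psi\|_2^2=1+M^{-2}$.

Consider $t=ih$ for $0\le i<q$, and let $n\to\infty$. Then $\hat\sigma(\psi_{t,h})/\sqrt h\to\|\psi\|_2$ in probability. The finitely many variables $Z(\psi_{t,h})/\sqrt h$ converge jointly in law to
$$\xi_i-\bar\xi+M^{-3/2}\sum_r\pm\xi_{i,r},$$
where the $\xi_i$ and $\xi_{i,r}$ are independent standard normal variables and $\bar\xi$ is the mean of the $\xi_i$.

Select the index $i$ that maximizes $\xi_i$, and then select the signs of the $\xi_{i,r}$. As $q\to\infty$, we have $\max_i\xi_i-\bar\xi=\sqrt{2L}+O_P(L^{-1/2}\log L)$. The selected index is independent of the array $(\xi_{i,r})$, and $\mathbb E|\xi_{i,r}|>3/4$. So $\sum_r|\xi_{i,r}|\ge3M/4$ with probability tending to one. On the other hand, $\|\psi\|_2\sqrt{2L}\le\sqrt{2L}+\frac12M^{-1/2}$.

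The excess over $\|\psi\|_2\sqrt{2L}$ is therefore at least $(\frac14-o_P(1))M^{-1/2}$. Since $2^{-1/6}/4>1/5$, the portmanteau theorem gives the claim. ∎

For the rest of the paper, fix a smooth function $\vartheta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put $\vartheta_K(\xi)=\vartheta(|\xi|-K)$.

**Proof of Theorem 5.** (a) Put $K=(1-\delta)K_n$, $\Lambda=Kh/2-3\ge1$ and $\lambda=h/(2+2/\Lambda)\in[h/4,h/2]$. Let $x_0$ be the midpoint of the interval.

Take the functions of Lemma B.3. Replace $\phi$ by $\lambda^{-1}\phi((\cdot-x_0)/\lambda)$, and $\eta_\pm$ by $\lambda^{-m-1}\eta_\pm((\cdot-x_0)/\lambda)$. Then $\phi$ is supported in the interval, and $\eta_-\le\eta\le\eta_+$ for $\eta=(-1)^m\phi^{(m)}$. The spectra of $\eta_\pm$ lie in $[-K,K]$, because $(\Lambda+1)/\lambda\le2(\Lambda+3)/h=K$. Moreover
$$\int(\eta_+-\eta_-)f\lesssim\|f\|_\infty h^{-m}\Lambda^{m+4}e^{-\Lambda}\lesssim\|f\|_\infty h^{-m}e^{-(1/2-\delta)K_nh}.$$
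Bernstein's inequality for band-limited functions gives $\|\eta_\pm'\|_1\le K\|\eta_\pm\|_1\lesssim K^{m+1}$.

Let $R_K=\mathcal F^{-1}(\vartheta_K/\varphi_\epsilon)$, which is a real function. Fix $K_0$ such that $\varphi_\epsilon$ is smooth on a neighbourhood of $\{|\xi|\ge K_0\}$. Since $\varphi_\epsilon$ has no zeros, Wiener's division lemma gives $R_{K_0}\in L^1$. Apply the inequality $\|u\|_1\lesssim\|\mathcal Fu\|_2+\|D\mathcal Fu\|_2$ to $u=R_K-R_{K_0}$. Assumption 2 then gives
$$\|R_K\|_1\le e^{(\gamma+o(1))K^\beta}=n^{(1-\delta)^\beta/2+o(1)}.$$

Put $v_\pm=R_K*\eta_\pm$. Comparing Fourier transforms shows that $\mathbb Ev_\pm(\cdot+\epsilon)=\eta_\pm$. So $v_\pm$ is a bracket, and $\operatorname{TV}(v_\pm)\le\|R_K\|_1\|\eta_\pm'\|_1$.

The event $\{S_n\le\log n\}$ has probability at least $1-1/n$. On it, Theorem 1 and (3) give
$$\Big|b_\pm-\int\eta f\Big|\le\int(\eta_+-\eta_-)f+O\big(n^{-1/2}\log n\big)\operatorname{TV}(v_\pm).$$
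For large $n$ the last term is at most $n^{-c}$, where $c=(1-(1-\delta)^\beta)/3$. If $K_nh\le c\log n$, then $n^{-c}\le e^{-K_nh}$. This proves (8).

(b) Put $K=(1+2\delta)K_n$. Let $\Delta$ be the function of Lemma B.4 for $h=h_n$, shifted to the midpoint of $I_n$. For a small constant $c$ we have $c|\Delta|\le f/2$, and $\int\Delta=\mathcal F\Delta(0)=0$. So $f_n^\pm=f\pm c\Delta$ are densities, and they satisfy (9).

Let $f_\epsilon$ be the error density. It gives positive mass to a bounded set, so $g\gtrsim\langle\cdot\rangle^{-2p}$. By Plancherel's theorem, the chi-square divergence for one observation satisfies
$$c^2\int\frac{(\Delta*f_\epsilon)^2}g\lesssim\big\|\langle\cdot\rangle^p(\Delta*f_\epsilon)\big\|_2^2\lesssim\sum_{j=0}^p\big\|D^j(\mathcal F\Delta\cdot\mathcal Ff_\epsilon)\big\|_2^2 .$$
The function $\mathcal F\Delta$ vanishes on $(-K,K)$. Its derivatives up to order $p$ are bounded in $L^2$, because $\|\langle\cdot\rangle^p\Delta\|_2\lesssim1$. By Leibniz' rule and Assumption 2, the divergence is at most
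$$e^{-(2\gamma+o(1))K^\beta}=n^{-(1+2\delta)^\beta+o(1)}=o(1/n).$$
Hence the chi-square divergence between the product measures tends to zero, and so does their total variation distance. ∎

## Appendix B. Technical results

**Lemma B.1.** *Suppose that $\rho_i>z$ for all $i$, and that $\rho_1\ge\dots\ge\rho_p$ and $\rho_{p+1}\le\dots\le\rho_N$ for some $p$. Then*
$$\mathbb E\exp H_\rho(ND_1,\dots,ND_N)\le\exp\sum_{i=1}^N\chi(z/\rho_i).$$

*Proof.* *Reduction.* Represent the spacings as $D_i=E_i/\sum_jE_j$ with independent standard exponential variables $E_i$. The sum is independent of $D$, so $\mathbb E(E_i\mid D)=ND_i$. The function $H_\rho$ is a supremum of affine functions, hence convex. By Jensen's inequality it suffices to bound $\mathbb E\exp H_\rho(E)$.

Dropping the penalty between the indices $p$ and $p+1$ can only increase $H_\rho$, and it splits the supremum into two independent parts. By symmetry it suffices to prove
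$$\mathbb E\exp\sup_x\sum_{i=1}^p\big\{Q(x_i,E_i)-\rho_i|x_i-x_{i-1}|\big\}\le\exp\sum_{i=1}^p\chi(z/\rho_i).$$
Define recursively
$$W_1(x)=-\rho_1|x|,\qquad V_i=W_i+Q(\cdot,E_i),\qquad W_{i+1}(x)=\sup_u\{V_i(u)-\rho_{i+1}|x-u|\}.$$
These functions are concave and tend to $-\infty$ at both ends of the line. The supremum to be bounded equals $\max V_p$.

*A potential.* For $r>0$ and such a function $V$, put
$$F_r(b)=\frac{r\cosh(zb/r)}{\cosh z},\qquad\Phi_r(V)=\frac12\int e^{V(x)}F_r(V'(x))\,dx.$$
The function $u\mapsto\cosh(u)/u$ decreases on $(0,z]$ and increases on $[z,\infty)$. This has two consequences.

(A) $F_r(b)\ge|b|$, with equality if $|b|=r$.

(B) $F_{r'}(b)\le F_r(b)$ if $|b|\le r'\le r$.

By (A), $\Phi_r(V)\ge\frac12\int|(e^V)'|=e^{\max V}$ and $\Phi_{\rho_1}(W_1)=1$.

*Adding an observation.* As a function of $u>0$, $e^{Q(x,u)}e^{-u}$ is the exponential density with mean $e^x$, and $\partial_xQ(x,u)=e^{-x}u-1$. So for $|\theta|<1$ and all $x$,
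$$\mathbb E\exp\{Q(x,E_i)+\theta\,\partial_xQ(x,E_i)\}=\frac{e^{-\theta}}{1-\theta}=e^{\chi(\theta)}.$$
Write $\cosh$ as the mean of two exponentials and take $\theta=\pm z/\rho_i$. Fubini's theorem and (10) give
$$\mathbb E\big[\Phi_{\rho_i}(V_i)\mid E_1,\dots,E_{i-1}\big]\le e^{\chi(z/\rho_i)}\,\Phi_{\rho_i}(W_i).$$

*Maximizing.* Let $i<p$. By concavity there are $-\infty\le x_-\le x_+\le\infty$ with the following properties. Between them, $W_{i+1}=V_i$ and $|V_i'|\le\rho_{i+1}$. To the left of $x_-$, $W_{i+1}$ is affine with slope $\rho_{i+1}$. To the right of $x_+$, it is affine with slope $-\rho_{i+1}$.

On $(x_-,x_+)$, the integrand of $\Phi_{\rho_{i+1}}(W_{i+1})$ is at most that of $\Phi_{\rho_i}(V_i)$, by (B). If $x_-$ is finite, (A) gives
$$\int_{-\infty}^{x_-}e^{W_{i+1}}F_{\rho_{i+1}}(W_{i+1}')=e^{V_i(x_-)}=\int_{-\infty}^{x_-}e^{V_i}V_i'\le\int_{-\infty}^{x_-}e^{V_i}F_{\rho_i}(V_i').$$
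The same argument applies to the right of $x_+$. So $\Phi_{\rho_{i+1}}(W_{i+1})\le\Phi_{\rho_i}(V_i)$.

Induction now gives $\mathbb Ee^{\max V_p}\le\mathbb E\Phi_{\rho_p}(V_p)\le\exp\sum_{i\le p}\chi(z/\rho_i)$. ∎

**Lemma B.2.** *There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which, for all intervals $I$,*
$$\big|\#\{i:Y_i\in I\}-NG(I)\big|\lesssim\sqrt{nG(I)\log n}+\log n.\tag{13}$$
*Suppose that $g$ is bounded, $t\in\mathbb R$, $n^{-1}\log n\le h\le1$ and $\psi\in\Psi_C$. Choose $\ell$ with $h\le2^{-\ell}<2h$, and put $a=\lceil2^\ell(j(t)+1)/N\rceil$. On $\Omega_n$, the function $\psi_{t,h}=\psi((\cdot-t)/h)$ satisfies*
$$\operatorname{TV}_{\ell,a}(\psi_{t,h})\lesssim1,\qquad\Big|\hat\sigma^2(\psi_{t,h})-\int\psi_{t,h}^2\,dG\Big|\lesssim\sqrt{\frac{h\log n}n},$$
*with constants depending only on $C$ and $\|g\|_\infty$.*

*Proof.* Apply Bernstein's inequality and a union bound to the number of $U_i$ in each interval with endpoints in $\{0,1/n,\dots,1\}$. Approximating other intervals from inside and outside proves (13).

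On $\Omega_n$, the closed interval between $t$ and $t+hu$ contains $O(nh\langle u\rangle)$ observations. So $t+hu\in(Y_{(i-1)},Y_{(i)}]$ implies $1+|2^\ell i/N-a|\lesssim\langle u\rangle$. Hence $\operatorname{TV}_{\ell,a}(\psi_{t,h})\lesssim\int\langle u\rangle^{3/4}|d\psi|\le C$.

For the last bound let $F(x)=N^{-1}\#\{i:Y_i<x\}-G(x)$. Integration by parts and $\int d(\psi^2)=0$ show that the difference equals
$$-\int\{F(t+hu)-F(t)\}\,d(\psi^2)(u).$$
By (13) the integrand is $O\big(\langle u\rangle^{1/2}\sqrt{h\log n/n}\big)$, and $\int\langle u\rangle^{1/2}|d(\psi^2)|\le2C^2$. ∎

**Lemma B.3.** *Fix an integer $m\ge0$. For every $\Lambda\ge1$ there are a smooth probability density $\phi$ supported in $[-1-1/\Lambda,1+1/\Lambda]$ and real integrable functions $\eta_\pm$ with spectra in $[-\Lambda-1,\Lambda+1]$ such that*
$$\eta_-\le(-1)^m\phi^{(m)}\le\eta_+,\qquad\int(\eta_+-\eta_-)\lesssim\Lambda^{m+4}e^{-\Lambda},\qquad\|\eta_\pm\|_1\lesssim\Lambda^m .$$

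*Proof.* Let $I_0$ be the modified Bessel function. The Kaiser window and its Fourier transform are [11]
$$\phi_0(x)=\frac{\Lambda\,I_0(\Lambda\sqrt{1-x^2})}{2\sinh\Lambda}\,\mathbb 1_{[-1,1]}(x),\qquad\mathcal F\phi_0(\xi)=\frac\Lambda{\sinh\Lambda}\,\frac{\sin\sqrt{\xi^2-\Lambda^2}}{\sqrt{\xi^2-\Lambda^2}}.$$
In particular $\phi_0$ is a probability density. The function $u\mapsto\sin(\sqrt u)/\sqrt u$ and its first two derivatives are bounded on $[0,\infty)$. So for $|\xi|\ge\Lambda$, $\mathcal F\phi_0$ and its first two derivatives are $O(\Lambda e^{-\Lambda}\xi^2)$.

Fix a smooth probability density $b$ supported in $[-1,1]$. Put $\phi=\phi_0*\Lambda b(\Lambda\,\cdot)$ and $\eta=(-1)^m\phi^{(m)}$, so that $\|\eta\|_1\lesssim\Lambda^m$. Write $\eta=\eta_0+\eta_1$ with $\mathcal F\eta_0=\vartheta_\Lambda\mathcal F\eta$.

The function $\mathcal F\eta_1$ vanishes on $[-\Lambda,\Lambda]$. Since $\mathcal Fb$ is a Schwartz function, $\mathcal F\eta_1$ and its first two derivatives are $O\big(\Lambda e^{-\Lambda}|\xi|^{m+2}(\Lambda/|\xi|)^{m+4}\big)$ elsewhere. Fourier inversion gives
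$$|\eta_1(x)|\le\frac A{1+x^2}\qquad\text{with }A\lesssim\Lambda^{m+4}e^{-\Lambda}.$$
The function
$$q(x)=\frac{\sin^2(x/2)}{x^2}+\frac{\cos^2(x/2)}{(x-\pi)^2}$$
is a sum of two Fejér kernels. It is integrable and has spectrum in $[-1,1]$. Moreover $q(x)\ge(|x|+\pi)^{-2}\ge\frac1{11}(1+x^2)^{-1}$. Take $\eta_\pm=\eta_0\pm11Aq$. ∎

**Lemma B.4.** *Fix integers $m\ge0$ and $p\ge1$. For all $K>0$ and $0<h\le1$ there is a real function $\Delta\in C^m(\mathbb R)$ such that*
$$|\Delta|\lesssim\langle\cdot\rangle^{-2p},\qquad\mathcal F\Delta=0\ \text{ on }(-K,K),\qquad D^m\Delta\ge K^me^{-Kh/2}\ \text{ on }[-h/2,h/2].$$
*The implied constant depends only on $p$.*

*Proof.* For $w=x+iy$ with $y\ge0$, let $\zeta(w)=\sqrt{w-h/2}\,\sqrt{w+h/2}$, with both roots in the closed first quadrant. Write the roots as $a_1+ib_1$ and $a_2+ib_2$. Then $2a_1b_1=2a_2b_2=y$, so $\operatorname{Im}\zeta=a_1b_2+a_2b_1\ge y$. Define
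$$F_0(w)=e^{iK\zeta(w)}\Big(1-\frac{iw}{2p}\Big)^{-2p},\qquad F_{j+1}(w)=-i\int_0^\infty F_j(w+iu)\,du.$$
By induction, $F_j$ is analytic in the open upper half-plane and continuous on its closure, and
$$|F_j(x+iy)|\le K^{-j}e^{-Ky}\Big(1+\frac{x^2}{4p^2}\Big)^{-p}.$$
Differentiation under the integral gives $F_{j+1}'=F_j$ for $y>0$. Integrating this identity along horizontal segments and letting $y\downarrow0$ extends it to the real line.

Put $\Delta=2K^m\operatorname{Re}F_m$ on $\mathbb R$. The first claim follows from the displayed bound. Shifting the line of integration to height $y$ gives $|\mathcal FF_m(\xi)|\lesssim K^{-m}e^{(\xi-K)y}$ for every $y>0$. So $\mathcal FF_m$ vanishes on $(-\infty,K)$, which proves the second claim.

For $|x|\le h/2$ we have $e^{iK\zeta(x)}=e^{-K\sqrt{h^2/4-x^2}}\ge e^{-Kh/2}$. The other factor of $F_0(x)$ has modulus at least $e^{-1/16}$ and argument in $[-\frac12,\frac12]$, so its real part exceeds $\frac12$. Since $D^m\Delta=2K^m\operatorname{Re}F_0$, the third claim follows. ∎

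## References

1. Benjrada, M. E.-S., Durot, C. and Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.
2. Berthet, P. (1997). On the rate of clustering to the Strassen set for increments of the uniform empirical process. *J. Theoret. Probab.* 10.
3. Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* 20.
4. Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
5. Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* 36.
6. Eckle, K., Bissantz, N. and Dette, H. (2017). Multiscale inference for multivariate deconvolution. *Electron. J. Stat.* 11.
7. Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
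8. Grill, K. (1992). Exact rate of convergence in Strassen's law of the iterated logarithm. *J. Theoret. Probab.* 5.
9. Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.
10. Johnson, N. A. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *J. Comput. Graph. Statist.* 22.
11. Kaiser, J. F. and Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Trans. Acoust. Speech Signal Process.* 28.
12. Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
13. Li, H., Munk, A., Sieling, H. and Walther, G. (2020). The essential histogram. *Biometrika* 107.
14. Logan, B. F. (1965). *Properties of High-Pass Signals.* Doctoral thesis, Columbia University.
15. Mason, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* 32.
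16. Meister, A. (2009). On testing for local monotonicity in deconvolution problems. *Statist. Probab. Lett.* 79.
17. Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.
18. Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. *Ann. Statist.* 46.
19. Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.* 41, 1299–1328. arXiv:1107.1404.
20. Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
21. Talagrand, M. (1992). On the rate of clustering in Strassen's LIL for Brownian motion. In *Probability in Banach Spaces 8*. Birkhäuser.
22. Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.
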